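# Minimax rates for the monotone rearrangement of a non-monotone regression function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The monotone estimate of Dette, Neumeyer and Pilz converges at the rate $n^{-2/5}$ if the regression function $m$ is twice continuously differentiable with positive derivative. Without monotonicity its target is the increasing rearrangement $m^*$ of $m$. We determine how far the rate $n^{-2/5}$ extends to this situation. Suppose that $m$ and a positive design density on $[0,1]^d$ are Hölder smooth of order $\beta\le 2d$, that the conditional variance is bounded, and that $m^*$ has a positive Lipschitz derivative near the point of interest. Over classes of sufficiently large radius the pointwise minimax risk has the exact order $n^{-2/D}$, where
$$D=\max_{k\in\mathbb N}\Big\{2+\frac3k+\frac d\beta\Big(1-\frac1{k^2}\Big)\Big\}.$$
Thus the rate $n^{-2/5}$ is attainable if and only if $\beta\ge d/2$, and below this threshold the exponent has infinitely many elbows. The lower bound rests on functions which oscillate at random while their rearrangement stays fixed and smooth. The bound is attained by a monotone estimate with higher order corrections.

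AMS Subject Classification: 62G05, 62G20, 62C20

Keywords and Phrases: increasing rearrangement, minimax lower bound, moment matching, $U$-statistics

## 1 Introduction

Rearrangement is a simple way of making a curve estimate monotone, and its target is of interest even if the curve is not monotone. For a function $m$ on $[0,1]^d$ put
$$g(t)=\int_{[0,1]^d}I\{m(x)\le t\}\,dx,\qquad m^*(p)=\inf\{t\mid g(t)\ge p\}.\tag{1.1}$$
For $d=1$, Dette, Neumeyer and Pilz (2003) estimated $g$ by inserting a regression estimate into a smoothed version of this integral, and then inverted the result. They proved asymptotic normality, at the rate $n^{-2/5}$ for the usual bandwidths, if $m$ is twice continuously differentiable and strictly increasing, at points where $m'>0$. In their Section 2 they also observed that for a non-monotone $m$ the method estimates $g$ and $m^*$.

Later work has mainly concerned plug-in estimates. Chernozhukov, Fernández-Val and Galichon (2009) used the contraction property of rearrangement. Limit laws for monotone and for flat targets were derived by Anevski and Fougères (2019) and by Dette, Kroll and Volgushev (2026), respectively. Smooth non-monotone functions were treated by Chernozhukov, Fernández-Val and Galichon (2010) and by Dette and Wu (2019) [see also Chernozhukov, Fernández-Val and Luo (2018) for several covariates]. Levy and van der Laan (2018) applied a first order correction to a smoothed distribution function of treatment effects. Chen and Gao (2025) obtained optimal rates for integrals over upper contour sets, if the gradient does not vanish on the boundary and the smoothness is large relative to the dimension.

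In this paper the condition of two derivatives and a positive slope is imposed on the target $m^*$. The function $m$ is only required to be Hölder smooth of order $\beta$, with no condition on the geometry of its level sets. With the notation
$$s=\frac\beta d,\qquad D_k=2+\frac3k+\frac{1-k^{-2}}{s},\qquad D=\max_{k\in\mathbb N}D_k,\tag{1.2}$$
we show that the minimax rate over the classes of Section 2 is $n^{-2/D}$, provided that $s\le2$ and the radius of the class is large enough. We are not aware of an earlier minimax result for this problem. The contraction property gives the exponent $s/(2s+1)$ up to a logarithm, which is strictly smaller than $2/D$ for every $s<2$.

The form of (1.2) has a simple heuristic explanation. Smoothing the indicator in (1.1) with a bandwidth $b$ produces a bias of order $b^2$, and only a set of volume $b$ matters for the smoothed functional. An oscillation of $m$ with amplitude $a$ can live on cells of volume $a^{1/s}$. Its $k$th moment changes the functional by $b(a/b)^k$, which equals $b^2$ for $a=b^{1+1/k}$. There are $ba^{-1/s}$ relevant cells, each with squared signal-to-noise ratio $na^{2+1/s}$. The $k$th moment can therefore be detected only if
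$$ba^{-1/s}\big(na^{2+1/s}\big)^k\gtrsim1,$$
that is, if $n\gtrsim b^{-D_k}$. An accuracy of $b^2$ requires this for every $k$.

Our tools come from the theory of integral functionals. Quadratic and other fixed smooth functionals have a single elbow at $s=1/4$ [see Bickel and Ritov (1988) and Birgé and Massart (1995)]. Expansions around a pilot with truncated higher order terms were developed by Kerkyacharian and Picard (1996) and Robins et al. (2017). Lepski, Nemirovski and Spokoiny (1999) found a separate rate for each even $L_k$-norm, and used priors with matching moments for nonsmooth norms [see also Cai and Low (2011) and Han, Jiao and Mukherjee (2020)]. In the present problem one functional contains all orders $k$, and the smoothness selects the hardest. The main difficulty in the lower bound is that every realization of the prior must have a smooth rearrangement.

Section 2 introduces the model and the estimate. The two bounds are stated and discussed in Section 3, and all proofs are in the appendix.

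## 2 Corrected smoothing and inversion

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., where $X_i$ has a density $f$ on $[0,1]^d$ and $E[Y_i\mid X_i]=m(X_i)$. For $\beta>0$ let $[\varphi]_\beta$ be the largest Hölder constant, with exponent $\beta-\lceil\beta\rceil+1$, of the partial derivatives of $\varphi$ of order $\lceil\beta\rceil-1$. Adding the supremum norms of all derivatives of order less than $\beta$ gives the norm $\|\varphi\|_\beta$.

Fix $0<p_0<p_1<1$ and $L\ge1$. The class $\mathcal P_\beta(L)$ consists of all distributions such that
$$\|m\|_\beta\le L,\qquad\|f\|_\beta\le L,\qquad f\ge1/L,\qquad \operatorname{Var}(Y_1\mid X_1)\le L,\tag{2.1}$$
and such that $m^*$ is differentiable on $[p_0,p_1]$ with
$$1/L\le (m^*)'\le L,\qquad |(m^*)'(p)-(m^*)'(p')|\le L|p-p'|\tag{2.2}$$
on this interval. The letters $c,C$ denote positive constants which depend only on $\beta,d,L,p_0,p_1$ and the point $p$ under consideration. All statements refer to sufficiently large $n$.

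Since $D_k\to2+1/s$ and $D_k>2+1/s$ for $k>1/(3s)$, the maximum in (1.2) is attained and
$$\gamma:=\frac{s}{2s+1}-\frac1D>0 .$$
Choose an integer $j_0$ with $2^{j_0}\asymp n^{1/(2\beta+d)}$ and put
$$b=n^{-1/D},\qquad \delta=2^{-j_0\beta},\qquad M=\lceil2/\gamma\rceil .$$
Then
$$\delta^2\asymp2^{j_0d}/n,\qquad \delta\asymp b\,n^{-\gamma}.\tag{2.3}$$
Let $\Pi_j$ be the orthogonal projection of $L^2([0,1]^d)$ onto the functions which are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-j}$. We use the same symbol for its kernel, and write $\Delta_{j_0}=\Pi_{j_0}$ and $\Delta_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$.

One half of the sample is used for pilot estimates of $m$ and $1/f$. As only two moments are assumed, we take medians of means [see Nemirovsky and Yudin (1983)]. Fix a unisolvent set of interpolation nodes for the polynomials of degree less than $\beta$ in the open unit cube, and copy it into each cube of level $j_0$. Divide the half sample into $2M+1$ groups of nearly equal size. At a node $z$ let $\tilde f(z)$ and $\tilde r(z)$ be the medians of the group averages of $\Pi_{j_0}(z,X_i)$ and $\Pi_{j_0}(z,X_i)Y_i$. The pilots $\hat q$ and $\hat m$ are the piecewise polynomials with nodal values
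$$\hat q(z)=\frac1{\max\{\tilde f(z),1/L\}},\qquad \hat m(z)=\hat q(z)\tilde r(z).$$

Index the other half of the sample by $1,\dots,n'$, where $n'=\lceil n/2\rceil$, and define
$$Z_i=(Y_i-\hat m(X_i))\,\hat q(X_i).$$
Let $K$ be a symmetric $C^\infty$ density supported in $[-1,1]$, and put
$$\Psi_t(y)=\int_{-\infty}^{(t-y)/b}K(u)\,du,\qquad w_k(x)=\frac1{k!}\Psi_t^{(k)}(\hat m(x)).$$
The statistic $\int\Psi_t(\hat m(x))dx$ is the integral version of the estimate of Dette, Neumeyer and Pilz, and $b$ is the bandwidth of their density step.

We add estimates of the terms in its Taylor expansion. For $\mathbf j=(j_1,\dots,j_k)$ with integers $j_l\ge j_0$ write $|\mathbf j|=\sum_l j_l$ and $j_*=\max_l j_l$, and let
$$U_{\mathbf j}(t)=\frac{(n'-k)!}{n'!}\sum_{i_1,\dots,i_k\text{ distinct}}\ \int w_k(x)\prod_{l=1}^k\Delta_{j_l}(x,X_{i_l})Z_{i_l}\,dx .\tag{2.4}$$
We retain the multi-indices in the finite set
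$$\mathcal J_k=\Big\{\mathbf j\ \Big|\ |\mathbf j|-\tfrac12j_*\le(k-\tfrac12)\lambda_k\Big\},\qquad\text{where }2^{-\beta\lambda_k}=b^{1+1/k}.\tag{2.5}$$
The estimate $\hat g(t)$ is the truncation to $[0,1]$ of
$$\int\Psi_t(\hat m(x))\,dx+\frac1{n'}\sum_{i=1}^{n'}w_1(X_i)Z_i+\sum_{k=2}^M\sum_{\mathbf j\in\mathcal J_k}U_{\mathbf j}(t).\tag{2.6}$$

Because $\hat g$ need not be monotone, we invert it by a second rearrangement. With $\hat m^*$ the rearrangement of the pilot, $\hat m_I(p)$ is the truncation to $[-L,L]$ of
$$\hat m^*(p)-b+\int_{\hat m^*(p)-b}^{\hat m^*(p)+b}I\{\hat g(t)<p\}\,dt .\tag{2.7}$$
This expression is nondecreasing both in $\hat m^*(p)$ and in the level $p$ of the indicator. Hence $\hat m_I$ is a nondecreasing function.

For the analysis let $E_2$ and $\operatorname{Var}_2$ denote moments conditional on the pilot sample. Then
$$E_2[\varphi(X_1)Z_1]=\int\varphi v,\qquad\text{where } v=(m-\hat m)\hat qf .$$
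For $x$ in a cube $Q$ of level $j_0$ put
$$\xi(x)=1+\delta^{-1}\sup_Q\big(|\hat m-m|+|\hat q-1/f|\big),$$
and let $\mathcal E$ be the event $\{\sup_x\xi(x)\le n^{\gamma/2}\}$.

**Lemma 2.1.** *If (2.1) holds, then $E\xi(x)^{2M}\le C$ for all $x$, and $P(\mathcal E^c)\le C/n$. On $\mathcal E$ we have $E_2[Z_1^2\mid X_1]\le C$ and*
$$|m-\hat m|+|v|\le Cbn^{-\gamma/2},\qquad |\hat m+v-m|\le Cb^2,\tag{2.8}$$
$$v=\sum_{j\ge j_0}\Delta_jv,\qquad|\Delta_jv|\le C\xi\,2^{-j\beta}.\tag{2.9}$$

We call $t$ *interior* if $[t-2b,t+2b]\subset(m^*(p_0),m^*(p_1))$. By (2.2) the set $B_t=\{x\mid|m(x)-t|\le2b\}$ then has volume at most $4Lb$. Consequently the variable
$$\Xi=1+b^{-1}\int_{B_t}\xi^{2M}$$
satisfies $E\Xi\le C$.

**Lemma 2.2.** *Assume (2.1) and (2.2), let $t$ be interior and let $2\le k\le M$. On $\mathcal E$ we have for all $\mathbf j$*
$$|E_2U_{\mathbf j}(t)|\le C\,\Xi^{1/2}\,b^{1-k}2^{-\beta|\mathbf j|},\qquad \operatorname{Var}_2U_{\mathbf j}(t)\le C\,\Xi\, b^{1-2k}n^{-k}2^{d(|\mathbf j|-j_*)} .$$

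The size of a term depends on $|\mathbf j|$, and its variance on $|\mathbf j|-j_*$. The rule (2.5) lies halfway between these quantities. This makes the omitted terms and the retained standard deviations geometrically summable, so that no logarithm is lost.

## 3 Main results – the optimal rate

### 3.1 Upper and lower bounds

**Theorem 3.1.** *Let $\beta>0$, $d\ge1$, $L\ge1$ and $p\in(p_0,p_1)$. For every distribution in $\mathcal P_\beta(L)$ and every interior $t$,*
$$E(\hat g(t)-g(t))^2\le Cn^{-4/D},\qquad E|\hat m_I(p)-m^*(p)|\le Cn^{-2/D}.$$

The next theorem shows that for $\beta\le2d$ no estimate of $m^*(p)$ has a better rate, even if the design density and the error distribution are known.

**Theorem 3.2.** *Let $d\ge1$, $0<\beta\le2d$ and $p\in(p_0,p_1)$. There is a constant $L_0=L_0(\beta,d,p_0,p_1)$ such that for $L\ge L_0$*
$$\liminf_{n\to\infty}\ n^{2/D}\inf_{T_n}\sup_{\mathcal P_\beta(L)}E|T_n-m^*(p)|>0,$$
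*where the infimum extends over all estimates. This remains true if the supremum is restricted to the uniform design with independent standard normal errors.*

To identify the maximizing order, put $s_k=\frac13\big(\frac1k+\frac1{k+1}\big)$. Then
$$D_k-D_{k+1}=\frac3{k(k+1)}\Big(1-\frac{s_k}s\Big).\tag{3.1}$$
The sequence $s_k$ decreases to zero, and the two theorems give the following result.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2 the minimax risk has the order $n^{-2/5}$ if $1/2\le s\le2$. If $s_k\le s\le s_{k-1}$ for some $k\ge2$, it has the order $n^{-2/D}$ with*
$$\frac2D=\frac{2k^2s}{(2k^2+3k)s+k^2-1}.$$
*In particular, the rate $n^{-2/5}$ is attainable if and only if $\beta\ge d/2$.*

| order $k$ | range of $s=\beta/d$ | exponent $2/D$ | dimensions for $\beta=2$ |
|---|---|---|---|
| 1 | $[1/2,\,2]$ | $2/5$ | 1–4 |
| 2 | $[5/18,\,1/2)$ | $8s/(14s+3)$ | 5–7 |
| 3 | $[7/36,\,5/18)$ | $18s/(27s+8)$ | 8–10 |
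| 4 | $[3/20,\,7/36)$ | $32s/(44s+15)$ | 11–13 |

Table 3.1: *The first four of the infinitely many regimes.*

**Example 3.4.** Let $d=1$ and let $S$ be the first coordinate of Hilbert's curve in $[0,1]^q$. This map preserves Lebesgue measure and is Hölder continuous of order $1/q$. If $\mu$ is smooth with $\mu'>0$, then $m=\mu\circ S$ has the rearrangement $\mu$. For $q=2$ Theorem 3.1 recovers $\mu(p)$ at the rate $n^{-2/5}$, although the optimal rate for a function of smoothness $1/2$ is only $n^{-1/4}$.

For $d\ge3$ consider $m(x)=x_1+x_2+\mu(x_3,\dots,x_d)$ with an arbitrary Hölder function $\mu$. Here $g'$ is a convolution with the triangular density. It is therefore Lipschitz continuous, and it is positive in the interior of the range of $m$. Hence (2.2) holds for large $L$.

### 3.2 The role of the two bandwidths

For a smooth increasing function Dette, Neumeyer and Pilz recommend a density bandwidth which is negligible compared with the regression bandwidth. Our estimate uses the opposite order for rougher functions. If $d=1$ and $\beta<2$, the pilot has resolution $n^{-1/(2\beta+1)}$, whereas $b\ge n^{-1/5}$. It is the density step which exploits the smoothness of $m^*$. The corrections in (2.6) remove the effect of the pilot error $\delta$, which is of larger order than the final error $b^2$ whenever $s<2$.

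The estimate depends on $\beta$ and $L$, and it involves $U$-statistics of high order. Its purpose is to show that the lower bound is exact, and we make no claim about adaptation, limit distributions or finite sample performance. The classes $\mathcal P_\beta(L)$ impose no lower bound on the gradient of $m$, so Theorem 3.2 does not exclude faster rates under such a condition.

## 4 Appendix: proofs

**Proof of Lemma 2.1.** The kernel $\Pi_j(x,z)$ is bounded by $C2^{jd}$ and vanishes unless $x$ and $z$ lie in the same cube $Q$ of level $j$. Comparison with a Taylor polynomial gives
$$\sup_Q|\varphi-\Pi_j\varphi|\le C2^{-j\beta}[\varphi|_Q]_\beta,\tag{A.1}$$
and the same bound holds for interpolation at the nodes.

By (2.3), each group average estimates $f(z)$ or $(mf)(z)$ with mean squared error at most $C\delta^2$. If a median has error larger than $y\delta$, then so have at least $M+1$ of the independent averages. This has probability at most $Cy^{-2M-2}$. The errors of $\tilde f(z)$ and $\tilde r(z)$ are therefore $O(\delta)$ in $L^{2M}$. The same holds for $\hat q(z)$ and $\hat m(z)$, because at the nodes
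$$|\hat q-1/f|\le L^2|\tilde f-f|,\qquad|\hat m-m|\le L|\tilde r-mf|+L^2|\hat q-1/f| .$$
Since $\|1/f\|_\beta\le C$, interpolation yields $E\xi(x)^{2M}\le C$. There are $O(n)$ cubes of level $j_0$, so $P(\mathcal E^c)\le Cn^{1-M\gamma}\le C/n$.

On $\mathcal E$ the functions $\hat m$ and $\hat q$ are bounded, which gives the bound for $Z_1$. The inequalities (2.8) follow from $\delta\xi\le Cbn^{-\gamma/2}$ and the identity
$$\hat m+v-m=(m-\hat m)f(\hat q-1/f).$$

Finally, rescale a cube $Q$ of level $j_0$ to the unit cube. The difference between $m$ and its Taylor polynomial then has $\|\cdot\|_\beta$-norm at most $C\delta$. All norms on the polynomials of degree less than $\beta$ are equivalent. Thus $m-\hat m$ has norm at most $C\delta\xi$, while $\hat q$ and $f$ have bounded norms. Scaling back gives $[v|_Q]_\beta\le C\xi$ and $\sup_Q|v|\le C\delta\xi$. Now (2.9) follows from (A.1). □

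**Proof of Lemma 2.2.** By (2.8) we have $|w_k|\le Cb^{-k}I_{B_t}$ for $1\le k\le M$. Since
$$E_2U_{\mathbf j}=\int w_k\prod_{l=1}^k\Delta_{j_l}v,\tag{A.2}$$
the first assertion follows from (2.9) and the Cauchy–Schwarz inequality.

For $\emptyset\ne S\subset\{1,\dots,k\}$, the conditional expectation of the kernel in (2.4) given its arguments in $S$ is
$$H_S=\int\varphi_S(x)\prod_{l\in S}\Delta_{j_l}(x,X_l)Z_l\,dx,\qquad\varphi_S=w_k\prod_{l\notin S}\Delta_{j_l}v .$$
There are $O(n^{2k-r})$ pairs of index tuples with $r$ common indices. If these occupy the positions $S$ and $S'$, the covariance of the two summands is at most $E_2H_S^2+E_2H_{S'}^2$. As in Hoeffding (1948) it follows that
$$\operatorname{Var}_2U_{\mathbf j}\le C\sum_{S\neq\emptyset}n^{-|S|}E_2H_S^2 .$$

We have
$$\int|\Delta_j(x,z)\Delta_j(x',z)|\,dz\le C2^{jd}I\{\|x-x'\|_\infty\le2^{2-j}\}.$$
Fix $l_*$ with $j_{l_*}=j_*$. Let $l_S$ maximize $j_l$ over $S$, with $l_S=l_*$ if $l_*\in S$. Write $H_S^2$ as a double integral, keep only the indicator belonging to $l_S$, and use $2|\varphi_S(x)\varphi_S(x')|\le\varphi_S^2(x)+\varphi_S^2(x')$. This gives
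$$E_2H_S^2\le C\prod_{l\in S\setminus\{l_S\}}2^{j_ld}\int\varphi_S^2,$$
and therefore
$$n^{-|S|}E_2H_S^2\le C\,\Xi\,\frac{b^{1-2k}}n\prod_{l\in S\setminus\{l_S\}}\frac{2^{j_ld}}n\prod_{l\notin S}2^{-2j_l\beta}.$$

By (2.3), $2^{-2j\beta}\le C2^{j'd}/n$ for all $j,j'\ge j_0$. Apply this to each $l\notin S$, with $j'=j_l$ if $l\ne l_*$ and with $j'=j_{l_S}$ if $l=l_*$. The two products together are then at most $C\prod_{l\ne l_*}(2^{j_ld}/n)$, which proves the second assertion. □

**Proof of Theorem 3.1.** We work on $\mathcal E$ with an interior $t$. The function $g'$ is Lipschitz continuous near $t$ and $K$ is symmetric, so
$$\int\Psi_t(m(x))\,dx=\int K(u)g(t-bu)\,du=g(t)+O(b^2).$$
By (2.8), for $x\notin B_t$ the function $\Psi_t$ is constant on an interval containing $m(x)$, $\hat m(x)$ and $\hat m(x)+v(x)$. Replacing $m$ by $\hat m+v$ thus changes the integral by at most $Cb\cdot b^{-1}\cdot b^2$. Taylor's formula around $\hat m$ has integrated remainder at most $Cbn^{-\gamma(M+1)/2}\le Cb^2$. With (2.9) and (A.2) we obtain
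$$g(t)=\int\Psi_t(\hat m)+\int w_1v+\sum_{k=2}^M\sum_{\mathbf j}E_2U_{\mathbf j}+O(b^2),\tag{A.3}$$
where the inner sum extends over all multi-indices of length $k$ and converges absolutely.

The linear term in (2.6) has conditional mean $\int w_1v$. Its conditional variance is at most $C/(nb)\le Cb^4$, because $D\ge D_1=5$.

Now fix $k\ge2$, and put $y_l=j_l-\lambda_k$, $\Sigma=\sum_l y_l$ and $y_*=\max_l y_l$. The definitions give
$$b^{1-k}2^{-\beta k\lambda_k}=b^2,\qquad b^{1-2k}n^{-k}2^{d(k-1)\lambda_k}=b^{4+k(D-D_k)}\le b^4 .$$
Lemma 2.2 therefore yields
$$|E_2U_{\mathbf j}|\le C\Xi^{1/2}b^22^{-\beta\Sigma},\qquad(\operatorname{Var}_2U_{\mathbf j})^{1/2}\le C\Xi^{1/2}b^22^{d(\Sigma-y_*)/2}.\tag{A.4}$$

Let $e_1=\Sigma-y_*/2$ and $e_2=ky_*-\Sigma\ge0$. Then $\mathbf j\in\mathcal J_k$ if and only if $e_1\le0$, and
$$\Sigma=\frac{2ke_1+e_2}{2k-1},\qquad\Sigma-y_*=\frac{(2k-2)e_1-e_2}{2k-1},\qquad\|y\|_\infty\le2(|e_1|+e_2).$$
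Hence $\Sigma\ge\|y\|_\infty/(4k)$ for $\mathbf j\notin\mathcal J_k$, and $\Sigma-y_*\le-\|y\|_\infty/(4k)$ for $\mathbf j\in\mathcal J_k$.

The vector $y$ ranges over a subset of a translate of $\mathbb Z^k$. By (A.4), the omitted means and the retained standard deviations both sum to at most $C\Xi^{1/2}b^2$. Together with (A.3) this shows that $E_2(\hat g(t)-g(t))^2\le C\Xi b^4$ on $\mathcal E$. The first assertion follows from $E\Xi\le C$ and $P(\mathcal E^c)\le C/n$.

For the second assertion put $\theta=m^*(p)$. On $\mathcal E$ we have $|\hat m^*(p)-\theta|\le\sup|\hat m-m|\le b$. Consequently (2.7) equals $\theta$ if $\hat g$ is replaced by $g$. All $t$ with $|t-\theta|\le2b$ are interior and satisfy $|g(t)-p|\ge|t-\theta|/L$. Chebyshev's inequality now gives
$$\begin{aligned}E|\hat m_I(p)-\theta|&\le\frac Cn+\int_{\theta-2b}^{\theta+2b}P\Big(|\hat g(t)-g(t)|\ge\frac{|t-\theta|}L\Big)dt\\&\le\frac Cn+\int_{\mathbb R}\min\Big\{1,\frac{Cb^4}{z^2}\Big\}dz\le Cb^2 .\end{aligned}$$
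□

**Proof of Theorem 3.2.** Let the design be uniform and the errors independent standard normal, and put $b=n^{-1/D}$. We construct two finitely supported priors on the class, indexed by $\iota\in\{0,1\}$. On the support of prior $\iota$ the quantity $m^*(p)$ will have a constant value $\theta_\iota$, with $|\theta_1-\theta_0|\ge cb^2$. The two mixture distributions of the sample will have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is then at most $1/2$, and every estimate has maximal risk at least $|\theta_1-\theta_0|/4$.

The distribution of a function on $[0,1]^d$ always refers to Lebesgue measure. Let $F_r$ be the distribution function of the sum of $r$ independent uniform variables on $[0,1]$. Its derivative of order $r-1$ is Lipschitz continuous, and $F_r(y)=y^r/r!$ for $0\le y\le1$.

Fix a small $\eta<\min\{p_0,1-p_1\}$. Let $W$ be an even, 1-periodic $C^\infty$ function which is nondecreasing on $[0,1/2]$ and satisfies $W(y)=2y$ for $\eta\le2y\le1-\eta$. If $S$ modulo 1 has the periodic density $\varpi$, then $W(S+\psi)$ has the distribution function
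$$t\mapsto\int_{-t/2-\psi}^{t/2-\psi}\varpi(y)\,dy,\qquad\eta<t<1-\eta .\tag{A.5}$$
Finally, let $\chi\in C_c^\infty(0,1)$ satisfy $0\le\chi\le\alpha_0$ and be a positive multiple of $\exp(\tau)$ on $[1/4,1/2]$. The small constant $\alpha_0$ is chosen in Step 3 below; in the first case any value will do.

*The case $1/2\le s\le2$.* Here $b=n^{-1/5}$. Choose $\tilde F\in C^\infty[0,d]$ with positive derivative on $(0,d)$ which agrees with $F_d$ near both endpoints. The function $V(x)=\tilde F(x_1+\dots+x_d)$ has a positive Lipschitz density on $[0,1]$, equal to 1 near 0 and 1. For a small constant $c_0>0$ put
$$V_\iota=V+\iota c_0b^2\chi(V/b).$$
The periodic densities $\varpi_\iota$ of $V_\iota$ are bounded above and below and Lipschitz continuous, uniformly in $n$.

Define $t_n$ by $\int_{b/2-t_n}^{b/2}\varpi_0=p$, and let $m_\iota=W(V_\iota+(t_n-b)/2)$. The difference $V_1-V_0$ is $b^2$ times a fixed smooth function of $b^{-1/d}x$, so its Hölder norm is $O(b^{2-s})=O(1)$. By (A.5) both functions satisfy (2.1) and (2.2), if $\eta$ is small and $L$ is large.

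Their distribution functions satisfy $g_0(t_n)=p$, and $g_0(t_n)-g_1(t_n)$ is the volume of $\{V_0\le b/2<V_1\}$. This volume is asymptotic to $c_0\chi(1/2)b^2$, whence $|\theta_1-\theta_0|\ge cb^2$. The divergence equals $\frac n2\int(m_1-m_0)^2\le Cc_0^2nb^5$, which is at most $1/2$ for small $c_0$.

*The case $s<1/2$.* Choose $k\ge2$ with $s_k\le s<s_{k-1}$, so that $D=D_k$ by (3.1). We proceed in six steps.

*Step 1: the scales.* Let $A$ be a large constant. The constants $C$ below do not depend on $A$ or $L$, although $c$ and the $O$- and $o$-terms may depend on $A$. Put
$$N=\big\lceil Ab^{-(k+1)/(k\beta)}\big\rceil,$$
and define $r,a,\kappa$ by
$$\begin{aligned}&r=0,&&a=\lceil N^{1-\beta}\rceil/N,&&\kappa=1/N&&\text{if }d=1,\\&r=\lceil\beta\rceil,&&a=N^{-\beta},&&\kappa=bN^{r-d}&&\text{if }d\ge2 .\end{aligned}$$
In both cases $a\sim N^{-\beta}$. The definition of $D_k$ gives
$$a^k\sim A^{-k\beta}b^{k+1},\qquad bN^d\Big(\frac{a^2n}{N^d}\Big)^k\to A^{-2k\beta-(k-1)d}.\tag{A.6}$$

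We also have
$$a=o(b),\qquad bN^d\to\infty,\qquad N^d=o(n),\qquad\kappa=O(a^{7/6}).\tag{A.7}$$
The first two relations are immediate. The third holds because $s\ge s_k$ implies
$$D_k-\frac{k+1}{ks}=\frac{2k+3}k-\frac{k+1}{k^2s}\ge\frac{k+2}{2k+1}>0 .$$
For the fourth, $\kappa=O(a^2)$ if $d=1$. If $d\ge2$, then $d>2\beta$ implies $d-r\ge1$ and $d-r>\beta-1$, hence $d-r\ge\beta/2$. Thus $N^{r-d}\le a^{1/2}$, while $b=O(a^{2/3})$ by (A.6).

*Step 2: a function with many ramps and a linear rearrangement.* Divide the cube into $N^d$ cells of side $1/N$. Write $Nx_\nu=i_\nu+z_\nu$ with an integer $i_\nu$ and $0\le z_\nu<1$. Put
$$i(x)=\sum_{\nu=r+1}^dN^{d-\nu}i_\nu,\qquad\omega(x)=F_r(x_1+\dots+x_r)+\kappa\sum_{\nu=r+1}^{d-1}N^{d-\nu}z_\nu,$$
with $\omega=0$ if $d=1$, and let
$$S_0(x)=\omega(x)+\kappa i(x)+\Gamma(z_d).$$
The profile $\Gamma$ will have $k+1$ *ramps*. These are disjoint intervals $I_0,\dots,I_k\subset[0,1]$ of a fixed common length $\ell$, on each of which $\Gamma=au$. Here $u\in[0,1]$ is the increasing affine coordinate of the interval.

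If $d=1$, let $\Gamma$ be the polygon which takes the values $0,a,0,a,\dots,0,a,\kappa$ at the points $j/(2k+2)$, $j=0,\dots,2k+2$. Then $S_0$ is continuous, has slope at most $CaN$, and satisfies $|S_0(x)-x|\le Ca$. Hence $\|S_0\|_\beta\le C$. On every linear piece $N\Gamma$ runs between two different integers, so its fractional part is uniform. Since $i$ is uniform on $\{0,\dots,N-1\}$ and independent of $z_1$, the function $S_0$ is uniform modulo 1.

If $d\ge2$, let $\Gamma=a\Gamma_1+\kappa\Gamma_2$ with fixed smooth functions $\Gamma_1,\Gamma_2$. The function $\Gamma_1$ has compact support in $(0,1)$ and equals $u$ on each ramp. The function $\Gamma_2$ vanishes near 0 and on the ramps, and equals 1 near 1. Then
$$S_0(x)=F_r(x_1+\dots+x_r)+\sum_{\nu>r}\kappa N^{d-\nu+1}x_\nu+\{\Gamma(z_d)-\kappa z_d\}.$$
The linear coefficients are at most $b$. The last term is a smooth periodic function of $Nx_d$ whose derivatives in that variable are $O(a)$. Thus again $\|S_0\|_\beta\le C$. The first term is uniform on $[0,1]$ and independent of the others, so $S_0$ is uniform modulo 1.

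In both cases (A.5) shows that $m_0=W(S_0+(p-b)/2)$ has the distribution function $g_0(t)=t$ on $(\eta,1-\eta)$.

*Step 3: the priors.* Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$ and $|\phi'|\le1/2$. For $|\alpha|\le1$ the map $T_\alpha(u)=u+\alpha\phi(u)$ is an increasing diffeomorphism of $\mathbb R$. Put
$$c_{\iota,l}=\cos\frac{(2l+\iota)\pi}k,\qquad l\in\mathbb Z .$$
The average of a trigonometric polynomial of degree less than $k$ over $k$ equidistant angles is its constant term. Therefore
$$\sum_{l=1}^k\big(c_{1,l}^j-c_{0,l}^j\big)=\begin{cases}0,&0\le j<k,\\-k2^{2-k},&j=k,\end{cases}\tag{A.8}$$
where the last value comes from the term $2^{1-k}\cos k\vartheta$ in $\cos^k\vartheta$.

If $\alpha_0$ is small enough and $0\le\alpha\le\alpha_0$, the equation
$$R_\alpha^{-1}(u)=u-\sum_{l=1}^k\big\{T^{-1}_{\alpha c_{0,l}}(u)-u\big\}\tag{A.9}$$
defines an increasing diffeomorphism $R_\alpha$. It is smooth in $(\alpha,u)$, and $R_\alpha(u)=u$ if $\alpha=0$ or $u\notin\operatorname{supp}\phi$.

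For $d\ge2$ let $\rho$ be the largest multiple of $1/N$ with $(r\rho)^r\le b/8$. Since $N^{-r}\le a=o(b)$, we have $\rho^r\sim b/(8r^r)$. On the set $G=\{x\mid x_1,\dots,x_r<\rho\}$ we have $0\le\omega\le b/4$. For $d=1$ let $G=[0,1]$. Define
$$\zeta(x)=I_G(x)\prod_{\nu<d}\phi(z_\nu),\qquad\alpha(x)=\zeta(x)\,\chi\big(\kappa i(x)/b\big).$$
A cell is called *active* if $\alpha$ does not vanish identically on it. There are at most $CbN^d$ active cells.

Independently for each cell $Q$, draw $J_Q$ uniformly from $\{1,\dots,k\}$. Under prior $\iota$ the function $S$ is obtained from $S_0$ by replacing the term $\Gamma(z_d)=au$ on the ramps by
$$aR_{\alpha(x)}(u)\quad\text{on }I_0,\qquad aT_{\alpha(x)c_{\iota,l+J_Q}}(u)\quad\text{on }I_l\quad(l=1,\dots,k).$$
The regression function is $m=W(S+(p-b)/2)$.

On each cell, $S-S_0$ is $a$ times a smooth function of $z$ with uniformly bounded derivatives and compact support in $(0,1)^d$. Hence $\|S\|_\beta\le C$ and $\|m\|_\beta\le C$. Outside the active cells $m=m_0$. On the active cells $|S|,|S_0|\le2b$, so that
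$$m=p-b+2S,\qquad m_0=p-b+2S_0 .\tag{A.10}$$

*Step 4: the distribution functions.* Fix $x_1,\dots,x_{d-1}$ and $i_d$, and let $z_d$ vary. By (A.9) the modification changes the measure of $\{z_d\mid S\le y\}$ by zero if $\iota=0$. If $\iota=1$, the change is $\ell\,\Lambda\big((y-\omega-\kappa i)/a,\alpha\big)$, where
$$\Lambda(u,\alpha)=\sum_{l=1}^k\big\{T^{-1}_{\alpha c_{1,l}}(u)-T^{-1}_{\alpha c_{0,l}}(u)\big\}.$$
Neither expression depends on $J_Q$. Thus all functions of the first prior have the distribution function $g_0$, and $\theta_0=p$. All functions of the second prior have a common distribution function $g_1$.

The index $i$ is uniform on $\{0,\dots,N^{d-r}-1\}$ and independent of $(\omega,\zeta)$, also conditionally on $G$. Writing $E_G$ for the average over $G$, we obtain from (A.10)
$$B(y):=(g_1-g_0)(p-b+2y)=\ell_n\,E_G\Big[\kappa\sum_{i\in\mathbb Z}\Lambda\Big(\frac{y-\omega-\kappa i}a,\ \zeta\chi\Big(\frac{\kappa i}b\Big)\Big)\Big].\tag{A.11}$$
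The factor $\ell_n=\ell\operatorname{vol}(G)/(\kappa N^{d-r})$ has a positive limit which does not depend on $A$. The sum may be extended to $\mathbb Z$ because $\Lambda(\cdot,0)=0$ and $\kappa N^{d-r}\ge b$.

*Step 5: smoothness and separation.* For $\Phi\in C_c^\infty(\mathbb R)$ the Euler–Maclaurin formula gives
$$\Big|\kappa\sum_i\Phi(\kappa i)-\int\Phi\Big|\le C\kappa^{12}\int|\Phi^{(12)}| .$$
We apply this to the $j$th derivative of (A.11) in $y$, for $j=0,1,2$. Since $\Lambda(\cdot,\alpha)$ is supported in $[0,1]$ and $a\le b$, the error is $O(\kappa^{12}a^{-11-j})$. By (A.7) this is $O(a^{3-j})=o(b^{2-j})$. A substitution in the integral yields
$$B^{(j)}(y)=\ell_n\,ab^{-j}\,E_G\Big[\partial_\tau^j\Omega\Big(\frac{y-\omega}b,\frac ab,\zeta\Big)\Big]+o(b^{2-j})\tag{A.12}$$
uniformly in $y$, where
$$\Omega(\tau,\epsilon,\zeta)=\int_0^1\Lambda\big(u,\zeta\chi(\tau-\epsilon u)\big)\,du .$$

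Integration by parts shows that for $j\ge1$
$$\int_0^1u^{j-1}\{T_\alpha^{-1}(u)-u\}\,du=-\frac1j\int_0^1\{(u+\alpha\phi(u))^j-u^j\}\,du .$$
Together with (A.8) this gives
$$\int_0^1u^{j}\Lambda(u,\alpha)\,du=\begin{cases}0,&0\le j\le k-2,\\2^{2-k}\alpha^k\int\phi^k,&j=k-1.\end{cases}$$
Moreover,
$$\partial_\epsilon^j\Omega(\tau,0,\zeta)=(-1)^j\,\partial_\tau^j\int_0^1u^j\Lambda(u,\zeta\chi(\tau))\,du .$$
Taylor's formula in $\epsilon$ therefore yields, for $j=0,1,2$ and uniformly in $\tau\in\mathbb R$ and $\zeta\in[0,1]$,
$$\partial^j_\tau\Omega(\tau,\epsilon,\zeta)=\epsilon^{k-1}\big\{C_*\,\zeta^k(\chi^k)^{(k-1+j)}(\tau)+O(\epsilon)\big\},\tag{A.13}$$
where $C_*=(-1)^{k-1}2^{2-k}\int\phi^k/(k-1)!\ne0$.

From (A.6), (A.12) and (A.13) we obtain $|B^{(j)}|\le CA^{-k\beta}b^{2-j}$. For large $A$ it follows that, on $(\eta,1-\eta)$,
$$g_1(t)=t+O(b^2),\qquad g_1'=1+O(b),\qquad|g_1''|\le1 .$$
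Both priors are thus supported in $\mathcal P_\beta(L)$ for $L\ge L_0$.

At $y=b/2$ the argument $\tau=1/2-\omega/b$ lies in $[1/4,1/2]$, where $(\chi^k)^{(k-1)}$ is bounded below by a positive constant. Also $E_G\zeta^k=(\int\phi^k)^{d-1}>0$. Hence $|g_1(p)-p|=|B(b/2)|\ge cb^2$, and consequently $|\theta_1-\theta_0|\ge cb^2$.

*Step 6: the divergence.* We use the standard comparison of Gaussian mixtures with matching moments [see Cai and Low (2011) or Wu and Yang (2020)], and include the short argument. Given the design, the responses in different cells are independent under each mixture, and their laws differ only in active cells.

Consider an active cell with $n_Q$ design points. Subtract from the responses the function $m_0$ and the modification on $I_0$, which are the same under both priors. By (A.10) the resulting vector is normal with identity covariance and a random mean $\mu_\iota$. The entries of $\mu_\iota$ are $2a\alpha(X_j)\phi(u)c_{\iota,l+J_Q}$ for points on $I_l$, $l\ge1$, and zero otherwise.

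Thus $\mu_\iota=\mathbf u\cos\vartheta+\mathbf u'\sin\vartheta$ with $\vartheta=(2J_Q+\iota)\pi/k$, where the vectors $\mathbf u,\mathbf u'$ depend only on the design. It follows that
$$E\mu_\iota=0,\qquad E\mu_0^{\otimes j}=E\mu_1^{\otimes j}\quad(j<k),\qquad\|\mu_\iota\|^2\le\varrho:=4a^2n_Q .$$

Let $\mathcal L_\iota(y)=E\exp(\langle\mu_\iota,y\rangle-\|\mu_\iota\|^2/2)$ be the mixture densities with respect to the standard normal law $\mathcal N$. Jensen's inequality gives $\mathcal L_0\ge e^{-\varrho/2}$. Expanding $\exp\langle\mu,\mu'\rangle$ into its power series gives
$$\int(\mathcal L_1-\mathcal L_0)^2d\mathcal N=\sum_{j\ge k}\frac{\|E\mu_1^{\otimes j}-E\mu_0^{\otimes j}\|^2}{j!}\le4\varrho^ke^{\varrho}.$$
The $\chi^2$-divergence in this cell, and hence the Kullback–Leibler divergence, is therefore at most $4\varrho^ke^{3\varrho/2}$.

The count $n_Q$ is binomial with mean $\bar n=n/N^d$. By (A.6) and (A.7) we have $\bar n\to\infty$ and $a^2\bar n\to0$. Consequently $En_Q^{2k}\le C\bar n^{2k}$ and $E\exp(12a^2n_Q)\to1$. We apply the Cauchy–Schwarz inequality and sum over the active cells. The divergence between the two mixtures is then at most
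$$CbN^d(a^2\bar n)^k\le CA^{-2k\beta-(k-1)d}.$$
For large $A$ this is less than $1/2$, which completes the proof. □
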